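# A Short Convergence Proof for Decentralized Optimization with Random Activation and Sparsified Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huo, Liu, Ding, Johansson and Shi introduced DO-ADP, a noisy decentralized momentum method with random activation and Top-$k$ messages. We give a short, self-contained proof of their convergence theorem, with corrections that we show cannot be dropped. The proof measures every sequence in one time-averaged norm and uses a virtual iterate whose expected step is exactly a multiple of the average local gradient. For Lipschitz gradients, it recovers the published bound, constants included, when the replicas start at the initial point and $\beta(1-p)\le 1/3$, where $\beta$ is the momentum factor and $p$ the activation probability. In all other cases the bound holds with a factor $6/5$ on its first term and an $O(1/T)$ initialization term. We also prove their privacy theorem as stated, and show that the value of $\delta$ produced in its proof is not always valid.

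## I. Introduction

In decentralized optimization, a network of agents minimizes an average of private losses by exchanging messages between neighbors. Practical methods compress these messages, skip transmissions, use momentum, and add noise for differential privacy (DP). Each feature introduces an error, and the interaction of these errors makes convergence proofs long.

Koloskova et al. [2], [3] handled compression through public replicas of the local states. They showed that the sum of the squared consensus and replica errors contracts, by tuning several Young inequalities. Yu et al. [4] analyzed decentralized momentum through a virtual iterate, a device used earlier for the heavy-ball method [5]. Singh et al. [6] and Liu et al. [7] treated compression and momentum together, but their agents take a gradient step in every round.

Huo et al. [1] added random activation and Gaussian noise. Their convergence theorem [1, Thm. 2] is our main subject. Its proof, the only one we know, spans five appendices, uses four tuned Young parameters, and imports its contraction constant from Koloskova et al. It also has gaps, and the theorem is false in its full published generality.

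We replace the contraction of squared errors by two linear inequalities between sequence norms. This is a small-gain argument in the spirit of Nedić et al. [8], who used a weighted supremum norm. We also adapt the virtual iterate to random activation. Our contributions are the following.

1. We prove the convergence bound over the whole parameter range of [1], with the corrections stated in the abstract (**Theorem 2**, **Corollary 1**). The proof uses no result of [1]–[8] and improves the variance term by a factor of at least $1/(1-\beta)$.
2. We prove the privacy statement [1, Thm. 1] by one divergence calculation (**Theorem 1**).
3. We show that the uncorrected claims fail (**Examples 1–4**).

Section II states the setting and the claims of [1]. Sections III and IV treat privacy and convergence. Section V gives the counterexamples, and Section VI concludes. Appendices A–D contain the entire proof of Theorem 2, which is independent of Sections III and V.

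*Notation:* For a vector, $|v|$ is the Euclidean norm. Vectors $x_1,\dots,x_n$ form the columns of a matrix $X$ and have mean $\bar x$. We put $|X|^2=\frac1n\sum_i|x_i|^2$, $J=\mathbf 1\mathbf 1^\top/n$ and $\bar X=XJ$. The expectation conditional on all rounds before $t$ is $\mathbb E_t$. For a random sequence $v=(v_t)$ of vectors or matrices, let
$$\|v\|_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E|v_t|^2,\qquad v^+_t=v_{t+1}.$$
The corresponding inner product is $\langle\cdot,\cdot\rangle_T$.

## II. Preliminaries and Problem Formulation

### A. Basic Setup

There are $n\ge2$ agents, and the objective is $f=\frac1n\sum_if_i$ with $f_i(x)=\mathbb E_{\zeta\sim\mathcal D_i}l_i(x,\zeta)$. We write $F_0=f(x_0)-\inf f$ and take it to be finite.

**Assumption 1.** Each $f_i$ is $L$-smooth, meaning that $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Every sample gradient satisfies $|\nabla l_i(x,\zeta)|\le G$.

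**Assumption 3.** The matrix $W=(w_{ij})$ is symmetric and doubly stochastic, with spectral gap $\rho=1-\|W-J\|_2\in(0,1]$.

Let $\phi=\|I-W\|_2$, so that $\rho\le\phi\le2$. Assumption 2 is weaker than the coordinatewise bound in [1], and we need no separate variance bound. For smoothness, [1] displays only the quadratic upper bound on $f_i$, but its Appendix D uses the Lipschitz property. Example 1 shows that the upper bound alone is insufficient.

### B. The DO-ADP Algorithm

In round $t$, agent $i$ draws an activation $\eta_{i,t}\sim\mathrm{Bern}(p)$, a sample $\zeta_{i,t}\sim\mathcal D_i$ and noise $\theta_{i,t}\sim\mathcal N(0,\sigma^2I_d)$. All draws are independent. The updates are
$$
\begin{aligned}
u_{i,t}&=\eta_{i,t}\big(\nabla l_i(x_{i,t},\zeta_{i,t})+\theta_{i,t}\big),\\
m_{i,t+1}&=\beta m_{i,t}+u_{i,t},\\
x_{i,t+1}&=x_{i,t}-\alpha\eta_{i,t}m_{i,t+1}+\gamma\textstyle\sum_jw_{ij}(\hat x_{j,t}-\hat x_{i,t}),\\
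\hat x_{i,t+1}&=\hat x_{i,t}+\eta_{i,t}\,\mathcal S(x_{i,t+1}-\hat x_{i,t}).
\end{aligned}\tag{1}
$$
Here $\frac12\le p\le1$, $0<\beta<1$, and $\mathcal S$ keeps the $k$ coordinates of largest magnitude. The messages are the increments of the replicas $\hat x_{i,t}$. Initially $m_{i,0}=0$, $x_{i,0}=x_0$ and $\hat x_{i,0}=\hat x_0$. The choice in [1] is $\hat x_0=0$.

We use the consensus step size of [1], which comes from [2]:
$$\gamma=\frac{\rho\omega}{\Gamma},\qquad \omega=\frac{pk}{d},\qquad \Gamma=16\rho+\rho^2+4\phi^2+2\rho\phi^2-8\rho\omega.$$
We also write $c=\rho^2\omega/82$ and $V=G^2+\sigma^2d$.

### C. Differential Privacy

For privacy, each $\mathcal D_i$ is uniform on $q$ samples, and neighboring datasets differ in one sample of one agent.

**Definition 1.** The algorithm is $(\varepsilon,\delta)$-DP if the laws $P,P'$ of the messages of $T$ rounds, under any two neighboring datasets, satisfy $P(\mathcal O)\le e^\varepsilon P'(\mathcal O)+\delta$ for all events $\mathcal O$.

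### D. Problem Statement

Let $\varepsilon,\delta_0\in(0,1]$ and $\ell=\log(1.25/\delta_0)$. Theorem 1 of [1] asserts $(\varepsilon,\delta)$-DP for some $\delta\in(0,1]$ when
$$\sigma^2\ge\frac{160kp^2T\ell G^2}{q^2d\varepsilon^2},\qquad T\ge\frac{q^2\varepsilon^2}{4p^2}.\tag{2}$$
Read literally, this holds trivially with $\delta=1$. The proof in [1] produces the value
$$\delta^*=1-(1-\delta')(1-p\delta_0)^T,\qquad \delta'^2=\frac{32kp^2T\ell G^2}{q^2d\sigma^2}.$$

Let $A=\|\nabla f(\bar x)\|_T$. Theorem 2 of [1] asserts that, for $\alpha<(1-\beta)^2/(2L)$,
$$A^2\le\Phi_1+\Phi_2+\Phi_3,\tag{3}$$
where, with $\varsigma^2$ the gradient variance bound,
$$\Phi_1=\frac{2(1-\beta)F_0}{\alpha pT},\quad
\Phi_2=\frac{\alpha L(\beta+2+4\beta^2p)(V+\varsigma^2)}{n(1-\beta)^3},\quad
\Phi_3=\frac{8\alpha^2pVL^2}{(1-\beta)^2c^2}.$$

We ask three questions.

- (a) Which nontrivial $\delta$ can be guaranteed?
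- (b) What is a short route to (3)?
- (c) Where do the published claims need correction?

## III. Privacy Analysis

This section answers question (a). We use the standard inequalities $\mathrm{KL}\le\chi^2$, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$ [9, Sec. 2.4]. The convexity step below follows Wang et al. [10]. Total variation bounds for sampled Gaussian mechanisms appear in [11].

**Theorem 1.** *Let Assumption 2 hold and $\sigma>0$. Put $\tau=4G^2/\sigma^2$ and $\Lambda=4pT\sinh(\tau)/q^2$. Then DO-ADP is $(0,\delta)$-DP, and hence $(\varepsilon,\delta)$-DP, with*
$$\delta=\min\{\sqrt{\Lambda/2},\,1-\tfrac12e^{-\Lambda}\}<1.$$
*If (2) holds and $pk\ell\ge d/3$, then $\delta\le\delta'\le\delta^*$.*

*Proof.* The pairs $(\eta_{i,t},u_{i,t})$ determine all states and messages without further use of the data. It therefore suffices to bound the KL divergence between their laws by $\Lambda$.

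Given the past, the two laws differ only for the agent with the changed sample, and only when it is active. Let $\psi_a$ be the density of $\mathcal N(a,\sigma^2I_d)$. The two conditional densities of that agent's $u_{i,t}$ have the form $P'=\frac1q\sum_{j=1}^q\psi_{g_j}$ and $P=P'+(\psi_a-\psi_b)/q$, with all means of norm at most $G$. Completing the square gives
$$\int\frac{\psi_y\psi_z}{\psi_g}=e^{\langle y-g,\,z-g\rangle/\sigma^2}\in[e^{-\tau},e^{\tau}]$$
for such means $y,z,g$. By convexity of $1/x$,
$$\chi^2(P\|P')\le\frac1{q^3}\sum_j\int\frac{(\psi_a-\psi_b)^2}{\psi_{g_j}}\le\frac{4\sinh\tau}{q^2}.$$
The agent is active with probability $p$, so the chain rule over $T$ rounds gives $\mathrm{KL}\le\Lambda$.

If (2) holds and $pk\ell\ge d/3$, then $\tau\le d/(10k\ell)\le0.3$, so $\sinh\tau\le4\tau/3$. Hence $\Lambda/2\le32pTG^2/(3q^2\sigma^2)\le\delta'^2$. ∎

**Remark 1.** The value $\delta^*$ is not valid for all $k/d$, as Example 4 shows. Coordinates that Top-$k$ withholds stay in the state and can be transmitted later.

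## IV. Convergence Analysis

We now answer question (b). The first lemma controls the momentum.

**Lemma 1.** *Under Assumption 2, $\|U\|_T\le\sqrt{pV}$, and*
$$\|M\|_T\le\|M^+\|_T\le\frac{\sqrt{pV}}{1-\beta},\qquad \|\bar m\|_T\le\frac{\|\bar u\|_T}{1-\beta}.$$

*Proof.* See Appendix B. ∎

The second lemma controls the consensus and replica errors.

**Lemma 2.** *Under Assumptions 2 and 3, both $\|X-\bar X\|_T$ and $\|X-\hat X\|_T$ are at most $\mu/c$, where*
$$\mu=\frac{\alpha\sqrt{pV}}{1-\beta}+\frac{|x_0-\hat x_0|}{\sqrt T}.$$

*Proof.* See Appendix C. ∎

One descent inequality then gives the main result.

**Theorem 2.** *Let Assumptions 1–3 hold and $0<\alpha\le(1-\beta)^2/(2L)$. Set $K=1$ if $\beta(1-p)\le1/3$, and $K=6/5$ otherwise. Then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\bar x_t)|^2\le K\Phi_1+\frac{\alpha L(\beta+2)V}{n(1-\beta)^2}+\Phi_3+\frac{14L^2|x_0-\hat x_0|^2}{c^2T}.\tag{4}$$
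*The second term is at most $(1-\beta)\Phi_2$. In particular, (3) holds whenever $x_0=\hat x_0$ and $\beta(1-p)\le1/3$.*

*Proof.* See Appendix D. ∎

**Corollary 1.** *Let Assumptions 1–3 hold and $x_0=\hat x_0$, and regard $L,G,\beta,F_0$ as constants. For every $p\in[\frac12,1]$, some constant step size achieves the rate of [1, Cor. 1]:*
$$A^2=O\left(\Big(\frac{V}{npT}\Big)^{1/2}+\Big(\frac{\sqrt{pV}}{cpT}\Big)^{2/3}+\frac1{pT}\right).$$

*Proof.* See Appendix E. ∎

**Remark 2.** We have $K=1$ whenever $p\ge2/3$ or $\beta\le2/3$. This includes all parameter values in the experiments of [1].

**Remark 3.** The virtual iterate of [1] leaves a remainder $(\eta_{i,t}-\eta_{i,t-1})m_{i,t}$. It is treated there as centered, although its conditional mean is $(p-\eta_{i,t-1})m_{i,t}$. Our iterate leaves $(\eta_{i,t}-p)m_{i,t}$, which is centered.

## V. Counterexamples

This section answers question (c). Examples 1–3 have $d=k=L=G=1$ and $\sigma=\varsigma=0$. All four use $\hat x_0=0$ and satisfy the assumptions as printed in [1].

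### A. Convergence

**Example 1 (one-sided smoothness is insufficient).** Take $n=2$, $W=J$, $p=1$, $\beta=\frac12$, $x_0=0$ and $\alpha\le1/45$. Then $\gamma=1/15$ and $\hat X_t=X_t$. Let $f_1'(x)=\min\{1,\max\{0,x+2\}\}$. Let $f_2'$ be continuous and nonincreasing, equal to $-\frac12$ for $x\le0$ and to $-1$ for $x\ge\alpha/2$. Both functions satisfy the quadratic upper bound, and $F_0\le1$.

For $t\ge1$, induction gives $x_{1,t}\ge-1$, $x_{2,t}\ge\alpha/2$ and $\bar x_t=-\frac\alpha2(1-2^{-t})$. Indeed, at such states the gradients are $1$ and $-1$, so $\bar m_t$ halves, $x_{1,t+1}\ge-1+\gamma-3\alpha$, and $x_{2,t+1}\ge\alpha$. Thus $f'(\bar x_t)=\frac14$ for all $t$. The right side of (3) tends to zero as $\alpha\to0$ and $\alpha T\to\infty$.

**Example 2 (the bound must depend on $x_0-\hat x_0$).** Take $n=2$, $w_{12}=1/\pi$, $p=\beta=\frac12$, $x_0=r$, and $f_1=f_2=f$ with $f'(x)=\max\{0,1-|x-r|\}$. Then $F_0=\frac12$, so the right side of (3) does not depend on $r$. Fix $\alpha<\frac18$ and $T$ that make it smaller than $\frac18$.

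Consider any activation pattern with exactly one active agent in round 0. Given the pattern, the states and replicas evolve linearly, with momentum inputs bounded by $2\alpha$. As $r\to\infty$,
$$\bar x_t=r+O(1),\qquad x_{1,t}-x_{2,t}=rP_t(\gamma w_{12})+O(1),$$
where $P_t$ is a polynomial with integer coefficients. Up to sign, its linear coefficient is twice the number of rounds $t'<t$ before which exactly one agent has transmitted. So $P_t\ne0$ for $t\ge2$. The number $\gamma w_{12}=w_{12}/(24+20w_{12}+16w_{12}^2)$ is transcendental, so it is not a root.

For large $r$, both local gradients therefore vanish in rounds $2,\dots,T-1$. This gives $|\bar x_t-r|\le4\alpha$ and $f'(\bar x_t)\ge\frac12$ throughout. There are finitely many such patterns, with total probability $\frac12$. Hence $A^2\ge\frac18$ for large $r$, contradicting (3).

**Example 3 (the first term needs a larger constant).** Take $W=J$, $x_0=0$ and $f_i'(x)=\mathrm{clip}(x+1)$, where $\mathrm{clip}$ is the projection onto $[-1,1]$. Then $F_0=\frac12$. Fix $p$, $\lambda\in(0,\frac12)$ and $H>0$. Let $\nu=1-\beta\to0$, with
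$$\alpha=\lambda\nu^2,\qquad n=\lceil\nu^{-2}\rceil,\qquad T=\lceil H/\nu\rceil.$$
Put $a=\lambda p^2$, $y_t=\bar x_t+1$ and $v_t=\nu\bar m_t/p$. Averaging (1) gives
$$v_{t+1}=v_t+\nu\big(\mathrm{clip}(y_t)-v_t+e_t\big),\qquad y_{t+1}=y_t-\nu a(v_t+e_t'),$$
where
$$e_t=\frac{\bar u_t}{p}-\mathrm{clip}(y_t),\qquad e_t'=\frac{\nu}{p^2}\Big(\bar u_t+\frac\beta n\sum_i(\eta_{i,t}-p)m_{i,t}\Big)-\nu v_t.$$
Independence across agents, the bound $|m_{i,t}|\le1/\nu$ and Lemma 2 give $\|e\|_T+\|e'\|_T=O(\nu)$. This is therefore an Euler scheme, with total perturbation $O(\nu)$ in mean, for the Lipschitz system
$$\dot y=-av,\qquad \dot v=\mathrm{clip}(y)-v,\qquad (y,v)(0)=(1,0).$$
The discrete Gronwall inequality yields $\mathbb E\max_{t\le T}|y_t-y(\nu t)|=O(\nu)$.

The unclipped system decays exponentially and satisfies $(y^2+av^2)'=-2av^2$. So $|y|\le1$, clipping never acts, and $\int_0^\infty av^2=\frac12$. Integrating $(yv)'=y^2-av^2+y\dot y/a$ gives $\int_0^\infty y^2=(1+a)/(2a)$.

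Now $\nu TA^2\to\int_0^Hy^2$, while $\nu T\Phi_1=p/a$ and $\Phi_2+\Phi_3\to0$. Letting $H\to\infty$ and $\lambda\to\frac12$ shows that a factor on $\Phi_1$ valid for all $\beta$ must be at least $(2+p^2)/(4p)$. This exceeds $1$ for $p<2-\sqrt2$ and equals $9/8$ at $p=\frac12$.

### B. Privacy

**Example 4 (the value $\delta^*$ can fail).** Take $n=2$, $W=J$, $p=k=q=G=\varepsilon=1$, $x_0=0$ and $l_i(x,\zeta)=\langle\zeta,x\rangle$. Fix $\alpha$ and $\beta$. Let $d\to\infty$ with $T=d^4$, $\delta_0=T^{-2}$ and the smallest $\sigma$ allowed by (2). Then $\sigma^2=O(d^3\log d)$ and $\delta^*\le5^{-1/2}+1/T$. In one dataset both samples are $0$. In the other, agent 1 holds $e=\mathbf 1/\sqrt d$.

The messages determine
$$Z=\frac1{2T^2}\sum_{t<T}\langle e,\hat x_{1,t}+\hat x_{2,t}\rangle.$$
By Lemma 2, $\|X-\hat X\|_T=O(d^3\sqrt{\log d})=o(T)$. Replacing the replicas by the states thus changes $Z$ by $o(1)$ in $L^2$.

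The variable $\langle e,\bar x_t\rangle$ has standard deviation at most $\alpha\sigma\sqrt T/(1-\beta)=o(T)$. Its mean is $0$ for the first dataset and $-\alpha t/(2-2\beta)+O(1)$ for the second. So $Z$ tends in probability to $0$ in one case and to $-\alpha/(4-4\beta)$ in the other. Every valid $\delta$ must tend to $1$, which rules out $\delta^*$.

## VI. Conclusion

In a time-averaged norm, the convergence analysis of DO-ADP reduces to a momentum bound, two linear error inequalities and one descent inequality. This gives the bound of [1] with corrections that cannot be omitted. We do not claim that the threshold $\beta(1-p)\le1/3$ is sharp, and the best uniform factor on $\Phi_1$ lies somewhere in $[9/8,6/5]$. It also remains to determine exactly when $\delta^*$ is valid.

## Appendix A: Three Elementary Facts

All variables in (1) are square integrable, so every norm below is finite.

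**(F1)** If $v_0$ is deterministic, then $\|v\|_T\le\|v^+\|_T+|v_0|/\sqrt T$. This follows by shifting the summation index.

**(F2)** If the columns $\xi_{i,t}$ of $\Xi_t$ are independent given the past, then $\|\bar\xi\|_T^2\le\|(\mathbb E_t\bar\xi_t)\|_T^2+\|\Xi\|_T^2/n$. This holds because conditional variances add.

**(F3)** We have $|x-\mathcal S(x)|^2\le(1-k/d)|x|^2$, because $\mathcal S$ discards the $d-k$ smallest coordinates in magnitude.

## Appendix B: Proof of Lemma 1

Independence gives $\mathbb E|u_{i,t}|^2\le pV$. Since $M_0=0$, (F1) and the triangle inequality give
$$\|M\|_T\le\|M^+\|_T\le\beta\|M\|_T+\|U\|_T.$$
So both momentum norms are at most $\|U\|_T/(1-\beta)$. The same argument applies to $\bar m^+=\beta\bar m+\bar u$. ∎

## Appendix C: Proof of Lemma 2

Since $\rho,\omega\le1$ and $\phi\le2$, we have $4\phi(\rho+\phi)\le8\rho+4\phi^2\le\Gamma\le41$. Therefore
$$\gamma\le1,\qquad 4\gamma\phi(\rho+\phi)\le\rho\omega,\qquad \gamma\rho\ge2c.\tag{5}$$
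Put $Y=X-\bar X$, $R=X-\hat X$, $y=\|Y\|_T$ and $r=\|R\|_T$. The gossip term in (1) is $\gamma\hat X_t(W-I)=\gamma(Y_t-R_t)(W-I)$.

*Consensus error.* With $\boldsymbol\eta_t=\mathrm{diag}(\eta_{1,t},\dots,\eta_{n,t})$,
$$Y_{t+1}=(1-\gamma)Y_t+\gamma Y_tW-\gamma R_t(W-I)-\alpha M_{t+1}\boldsymbol\eta_t(I-J).$$
Here $Y_0=0$ and $|Y_tW|\le(1-\rho)|Y_t|$. So (F1) and Lemma 1 give $y\le(1-\gamma\rho)y+\gamma\phi r+\mu$, that is,
$$\gamma\rho\,y\le\gamma\phi r+\mu.\tag{6}$$

*Replica error.* The matrix $Q_t=R_t+\gamma(Y_t-R_t)(W-I)$ is determined by the past. Column $i$ of $R_{t+1}$ equals $Q_{i,t}$ if agent $i$ is inactive. Otherwise it is the Top-$k$ residual of $Q_{i,t}-\alpha m_{i,t+1}$. By (F3), in both cases
$$|R_{i,t+1}|\le\sqrt{1-\eta_{i,t}k/d}\;|Q_{i,t}|+\alpha|m_{i,t+1}|.$$
Since $\eta_{i,t}$ is independent of $Q_t$, Minkowski's inequality gives $\|R^+\|_T\le\sqrt{1-\omega}\,\|Q\|_T+\alpha\|M^+\|_T$. Now use $\|Q\|_T\le r+\gamma\phi(y+r)$, $\sqrt{1-\omega}\le1-\omega/2$, (F1) and Lemma 1 to get
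$$\tfrac\omega2\,r\le\gamma\phi y+\gamma\phi r+\mu.\tag{7}$$

*Elimination.* Multiply (7) by $\rho$, then apply (5) on the left and (6) on the right:
$$2\gamma\phi(\rho+\phi)\,r\le\tfrac{\rho\omega}2\,r\le(\rho+\phi)(\gamma\phi r+\mu).$$
Thus $\gamma\phi r\le\mu$, and (6) gives $y\le2\mu/(\gamma\rho)\le\mu/c$. Since $\phi\ge\rho$, also $r\le\mu/c$. ∎

## Appendix D: Proof of Theorem 2

Set
$$\kappa=1-\beta(1-p)\in[p,1],\qquad h=\frac{\alpha p\kappa}{1-\beta},\qquad \lambda=\frac{\alpha L}{(1-\beta)^2}\le\frac12,\qquad N=\frac V{np}.$$
Let $b_t=\frac1n\sum_i\nabla f_i(x_{i,t})$, $B=\|b\|_T$ and $D=\|\nabla f(\bar x)-b\|_T$. Assumption 1 and Lemma 2 give $D\le L\mu/c$.

*Virtual iterate.* Define
$$z_t=\bar x_t-\frac{\alpha\beta p}{1-\beta}\,\bar m_t.$$
Gossip preserves the mean, and $\eta_{i,t}m_{i,t+1}=u_{i,t}+\beta\eta_{i,t}m_{i,t}$. Hence
$$z_{t+1}=z_t-\bar\xi_t,\qquad \xi_{i,t}=\frac hp\,u_{i,t}+\alpha\beta(\eta_{i,t}-p)m_{i,t},\qquad \mathbb E_t\bar\xi_t=hb_t.$$
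Since $\mathbb E(\eta_{i,t}-p)^2\le\frac14\le\kappa^2$, Lemma 1 gives $\|\Xi\|_T\le(1+\beta)h\sqrt{V/p}$. Applying (F2) to $\Xi$ and to $U$ gives
$$\|\bar\xi\|_T^2\le h^2\big(B^2+(1+\beta)^2N\big),\qquad \|\bar u\|_T^2\le p^2(B^2+N).$$
By Lemma 1 again, $L\|z-\bar x\|_T\le\lambda\beta p^2\sqrt{B^2+N}$.

*Descent.* Sum the inequality $f(z_{t+1})\le f(z_t)-\langle\nabla f(z_t),\bar\xi_t\rangle+\frac L2|\bar\xi_t|^2$ over $t<T$ and take expectations. Since $z_0=x_0$ and $Lh\le\lambda(1-\beta)p$,
$$2\langle\nabla f(z),b\rangle_T\le\frac{2F_0}{hT}+\lambda(1-\beta)p\big(B^2+(1+\beta)^2N\big).$$
For a lower bound, use Cauchy–Schwarz and $2B\sqrt{B^2+N}\le2B^2+N$:
$$
\begin{aligned}
2\langle\nabla f(z),b\rangle_T&\ge2\langle\nabla f(\bar x),b\rangle_T-2L\|z-\bar x\|_TB\\
&\ge A^2+B^2-D^2-\lambda\beta p^2(2B^2+N).
\end{aligned}
$$
Combine the two bounds and move the terms containing $\lambda$ to the right. The coefficient of $B^2$ there is $\lambda(2\beta p^2+(1-\beta)p)\le2\lambda p^2\le\kappa^2$, because $p\ge\frac12$. The coefficient of $N$ is at most $\lambda p(\beta+2)$, because $(1-\beta)(1+\beta)^2\le2$. Since $2F_0/(hT)=\Phi_1/\kappa$,
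$$A^2+(1-\kappa^2)B^2\le\frac{\Phi_1}\kappa+\frac{\lambda(\beta+2)V}n+D^2.\tag{8}$$

*Constants.* From $A\le B+D$ we get $B^2\ge\frac9{10}A^2-9D^2$. Substitute this in (8) and divide by $1+\frac9{10}(1-\kappa^2)\ge1$. Using $1-\kappa^2\le\frac34$, we obtain
$$A^2\le\frac{10\,\Phi_1}{\kappa(19-9\kappa^2)}+\frac{\lambda(\beta+2)V}n+5D^2.$$
The concave function $\kappa(19-9\kappa^2)/10$ equals $1$ at $\kappa=\frac23$ and $\kappa=1$, and exceeds $\frac56$ at $\kappa=\frac12$. So the first term is at most $K\Phi_1$. Finally, $D\le L\mu/c$ and $5(s+s')^2\le8s^2+14s'^2$ give
$$5D^2\le\Phi_3+\frac{14L^2|x_0-\hat x_0|^2}{c^2T},$$
which proves (4). ∎

## Appendix E: Proof of Corollary 1

We tune the step size as in [3]. By (4), $A^2\le r_1/(\alpha T)+r_2\alpha+r_3\alpha^2$ for positive numbers $r_1=O(1/p)$, $r_2=O(V/n)$ and $r_3=O(pV/c^2)$. Choose
$$\alpha=\min\left\{\Big(\frac{r_1}{r_2T}\Big)^{1/2},\Big(\frac{r_1}{r_3T}\Big)^{1/3},\frac{(1-\beta)^2}{2L}\right\}.$$
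Bounding $1/\alpha$ by the sum of the three reciprocals gives
$$A^2\le2\Big(\frac{r_1r_2}T\Big)^{1/2}+2r_3^{1/3}\Big(\frac{r_1}T\Big)^{2/3}+\frac{2Lr_1}{(1-\beta)^2T},$$
which is the stated rate. ∎
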